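\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\OPT}{OPT}

\title{Optimality Guarantees for the Gaussian Privacy Mechanism\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated Gaussian noise is the standard tool for releasing sums and means under differential privacy. Sharp guarantees of its optimality are available only when the error is measured in $\ell_p$ with $p\ge2$. We settle the case of a general norm by exploiting the convexity of the Gaussian error in the square root of the covariance. For every compact data domain in $\R^d$ and every norm, the best Gaussian mechanism is within a factor $O(\sqrt{\log d})$ of the best $\rho$-concentrated private mechanism, provided there are $\Omega(d/\sqrt\rho)$ records. This factor is optimal. For $\ell_p$ with $1\le p<2$ it improves to a constant. We obtain similar bounds for approximate and local privacy, and we determine the optimal Wasserstein error of synthetic data on an interval under concentrated privacy.
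\end{abstract}

\section{Introduction}

Many private learning algorithms reduce to releasing a sum of vectors, one for each person. Examples include statistical queries, histograms, moments and gradients. The usual method adds Gaussian noise whose covariance is tuned to the data domain and to the error measure. It is known as the matrix or factorization mechanism \citep{li2010,enu2020}. A basic question is how much accuracy is lost by restricting to such noise.

The answer is understood for a few error measures. \citet{ntz2013} showed that the loss is polylogarithmic for the Euclidean norm. \citet{enu2020} gave sharper bounds for $\ell_2$ and $\ell_\infty$ on large datasets. \citet{nt2024} treated unbiased mechanisms in $\ell_p$ for $p\ge 2$, and \citet{luz2025} treated general mechanisms in the same range of $p$. These results exclude $\ell_1$, transport distances and general matrix norms. For arbitrary norms, the closest result comes from discrepancy theory. \citet{dntt2018} matched the best Gaussian error with a volumetric lower bound up to a factor $O(\log^{2.5}d)$. To our knowledge the true loss has remained open, even for $\ell_1$.

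The obstacle is that the sharp lower bounds work with second moments. They show that privacy forces the error to have a large covariance, which is enough when $p\ge2$. For other norms the covariance says little. A uniformly random vector among $\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d$ has identity covariance and $\ell_1$ norm $\sqrt d$, whereas a standard Gaussian has $\ell_1$ norm of order $d$.

We replace the covariance by its square root. This follows \citet{kumar2025}, who analyzed natural-gradient variational inference by moving to the square-root parameterization. There the expectation of a convex loss is convex \citep{challis2013}, so a gradient at one point yields a global bound. In our problem, this gives a linear lower bound on the error that is exact at the best Gaussian mechanism. We then extract a square-root matrix from an arbitrary private mechanism and evaluate the linear bound at that matrix. Our contributions are the following.
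\begin{itemize}
\item We show that any bounded noise that hides a set of shifts in total variation is, in every norm, at least as large as the best Gaussian noise divided by $O(\sqrt{\log d})$ (Theorem~\ref{thm:noise}). No symmetry, smoothness or log-concavity is assumed.
\item We deduce that the best Gaussian mechanism is within $O(\sqrt{\log d})$ of every mechanism under concentrated privacy, biased or not, and within a constant for $\ell_p$ with $1\le p\le2$ (Theorem~\ref{thm:central}). Theorem~\ref{thm:sharp} shows that $\sqrt{\log d}$ is the exact worst-case order. Theorem~\ref{thm:local} treats interactive local privacy.
\item We show that the optimal Wasserstein error of $\rho$-concentrated private synthetic data on $[0,1]$ has order $\log(n\sqrt\rho)/(n\sqrt\rho)$ (Corollary~\ref{cor:w1}).
\end{itemize}

\section{Private Linear Queries}

Let $K\subset\R^d$ be a data domain and $\norm{\cdot}$ a norm on $\R^d$. A mechanism $\cM$ receives a dataset $X=(x_1,\dots,x_n)\in K^n$ and returns a random estimate of $f(X)=\sum_ix_i$. Its error is
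\[
\sup_{X\in K^n}\E\norm{\cM(X)-f(X)}.
\]
A workload of $d$ linear queries corresponds to taking $K$ to be the set of columns of the query matrix.

Two datasets are neighbors if they differ in one record. Their sums then differ by an element of $D=K-K$. The mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if the R\'enyi divergence of order $\alpha$ between its outputs on neighbors is at most $\alpha\rho$ for all $\alpha>1$ \citep{bs2016}. It is $(\varepsilon,\delta)$-differentially private if $\Pr[\cM(X)\in E]\le e^\varepsilon\Pr[\cM(X')\in E]+\delta$ for all neighbors $X,X'$ and events $E$. We write $\OPT_\rho$ and $\OPT_{\varepsilon,\delta}$ for the infimum of the error over each class.

Throughout, $|\cdot|$ is the Euclidean norm and $g\sim\cN(0,I_d)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. The \emph{overlap} of a random vector $Z$ with its shift by $a$ is
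\[
\omega(Z,a)=1-\TV(Z,Z+a),
\]
where $\TV$ is the total variation distance between the two laws.

\section{Background on Gaussian Mechanisms}

\subsection{The Best Gaussian Mechanism}
Consider the mechanism $f(X)+Cg/\sqrt{2\rho}$ for an invertible matrix $C$. We call $V=CC^\top$ the covariance and $S=V^{-1}$ the precision. If two sums differ by $a$, the R\'enyi divergence of order $\alpha$ between the outputs equals $\alpha\rho\,a^\top Sa$. The least error of a Gaussian $\rho$-zCDP mechanism is therefore $\Gamma/\sqrt{2\rho}$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\big\{\E\norm{S^{-1/2}g}\ :\ S\succ0,\ \ a^\top Sa\le1\text{ for all }a\in D\big\}.
\end{equation}
For $\varepsilon<1$, a different scaling gives an $(\varepsilon,\delta)$-private mechanism with error $\Gamma\sqrt{2\log(1.25/\delta)}/\varepsilon$ \citep{dr2014}.

\subsection{Noise Parameters and Convexity}\label{sec:param}
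The three parameters $V$, $S$ and $C$ give different lower bounds on the error. The error is not convex in $V$: in one dimension it is proportional to $\sqrt V$. It is convex in $S$, and the privacy constraints are linear in $S$, so this is the right parameter for writing optimality conditions. However, a tangent bound in $S$ becomes vacuous as the covariance becomes singular, and we will have no control on the smallest eigenvalue of the matrix extracted from a general mechanism. The map $C\mapsto\E\norm{Cg}$ is finite and convex on all matrices. We therefore derive the optimality conditions in $S$ and use them in $C$.

\section{Assumptions}

\begin{assumption}[Domain]\label{as:dom}
The set $K$ is compact and $D=K-K$ spans $\R^d$.
\end{assumption}

\begin{assumption}[Norm]\label{as:norm}
For some $1\le p<\infty$ and $1\le r\le d$, we have $\norm{x}=\big(\sum_{l=1}^LN_l(x)^p\big)^{1/p}$, where each $N_l$ is a nonzero seminorm of rank at most $r$. The rank of a seminorm is the codimension of its kernel. We set
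\[
\kappa=\sqrt{p\log(2r)}.
\]
\end{assumption}

\textbf{Every norm is covered.} Taking $L=p=1$ and $r=d$ shows that Assumption~\ref{as:norm} always holds with $\kappa=\sqrt{\log(2d)}$. For $\ell_p$ we may instead take $N_l(x)=|x_l|$, which gives $\kappa\le\sqrt p$. The spanning condition is also harmless. If it fails, move the output to a nearest point of the affine span of the possible sums. This at most doubles the error, and we can then work in that span.

For an integrable random vector $Z$ and a matrix $C$, define
\[
\nn{Z}=\Big(\sum_l\big(\E N_l(Z)\big)^p\Big)^{1/p},\qquad \Phi(C)=\nn{Cg}.
\]
Let $\gamma$ be the value of \eqref{eq:Gamma} with the objective replaced by $\Phi(S^{-1/2})$. When $L=p=1$, we simply have $\nn Z=\E\norm Z$ and $\gamma=\Gamma$. In general, Jensen's inequality gives $\nn Z\le\E\norm Z\le(\sum_l\E N_l(Z)^p)^{1/p}$. A centered Gaussian vector $G$ satisfies $(\E N_l(G)^p)^{1/p}\lesssim\sqrt p\,\E N_l(G)$ \citep[Chapter~3]{lt1991}. Hence
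\begin{equation}\label{eq:compare}
\nn Z\le\E\norm Z,\qquad \Gamma\lesssim\sqrt p\,\gamma.
\end{equation}

\section{Analysis}

Both assumptions are in force from now on. The proofs are in Appendices~\ref{app:noise} and~\ref{app:priv}.

\subsection{Noise Comparison with a Square-Root Certificate}

We begin with the properties of the Gaussian objective. Convexity in the precision is due to \citet{dntt2018} for the root-mean-square error.

\begin{lemma}[Convexity]\label{lem:convex}
The function $\Phi$ is a norm on $d\times d$ matrices. It depends only on $CC^\top$, is nondecreasing in $CC^\top$, and is smooth at invertible $C$. The function $S\mapsto\Phi(S^{-1/2})$ is convex, and the value $\gamma$ is attained at some $S_*\succ0$.
\end{lemma}

Write $C_*=S_*^{-1/2}$. Convexity in the square root turns the optimality conditions at $C_*$ into a global bound that involves only a few elements of $D$.

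\begin{lemma}[Square-root certificate]\label{lem:cert}
There are $a_1,\dots,a_J\in D$ with $J\le4d$ such that the vectors $u_j=C_*^{-1}a_j$ have unit length and, for every $R\succeq0$,
\[
\Phi(C_*R)\ \ge\ \frac\gamma9\,\min_{j\le J}u_j^\top Ru_j .
\]
\end{lemma}

The next lemma associates a square-root matrix $R$ with an arbitrary noise vector. The matrix is large in the directions that the noise hides, and the Gaussian vector $Rg$ is not much larger than the noise.

\begin{lemma}[Square root of a general noise]\label{lem:root}
For every bounded random vector $Z$ in $\R^d$ there is a deterministic matrix $R\succeq0$ with the following properties.
\begin{enumerate}
\item For every unit vector $u$, we have $u^\top Ru\ge\omega(Z,u)/9$.
\item For every seminorm $N$ of rank at most $r$ and every $\eta\in(0,1)$,
\[
\E N(Rg)\le\sqrt m\;\E N(Z-\E Z)+2\eta\,\E N(g),\qquad m=\big\lceil8\eta^{-4}\log(r/\eta^2)\big\rceil.
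\]
\end{enumerate}
\end{lemma}

Evaluating the certificate at this matrix gives our main inequality.

\begin{theorem}[Noise comparison]\label{thm:noise}
Let $a_1,\dots,a_J$ be as in Lemma~\ref{lem:cert}. Every bounded random vector $Z$ with $\omega(Z,a_j)\ge1/2$ for all $j\le J$ satisfies $\E\norm Z\gtrsim\Gamma/\kappa$.
\end{theorem}

\subsection{Optimality of the Gaussian Mechanism}

On a suitable random dataset, the error of a private mechanism hides a large multiple of each $a_j$. Since there are at most $4d$ of these vectors, a dataset of size linear in $d$ is enough, however large $K$ is.

\begin{theorem}[Optimality in every norm]\label{thm:central}
If $0<\rho\le1/8$ and $n\ge5d/\sqrt\rho$, then
\[
\frac{\Gamma}{\kappa\sqrt\rho}\ \lesssim\ \OPT_\rho\ \le\ \frac{\Gamma}{\sqrt{2\rho}}.
\]
If $0<\delta\le\varepsilon\le1/8$ and $n\ge2d/\varepsilon$, then
\[
\frac{\Gamma}{\kappa\,\varepsilon}\ \lesssim\ \OPT_{\varepsilon,\delta}\ \lesssim\ \frac{\Gamma\sqrt{\log(1/\delta)}}{\varepsilon}.
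\]
Gaussian mechanisms attain the upper bounds. One may take $\kappa=\sqrt{\log(2d)}$ for every norm, and $\kappa\le\sqrt p$ for $\ell_p$ with $1\le p<\infty$.
\end{theorem}

The logarithm cannot be reduced. The example below is known for approximate privacy \citep{gkm2021,dk2022}. We verify it for concentrated privacy using the iterative correction idea of \citet{su2016} and \citet{gkm2021}.

\begin{theorem}[Sharpness]\label{thm:sharp}
For $K=\{0,1\}^d$ and the $\ell_\infty$ norm, $\Gamma\asymp\sqrt{d\log(2d)}$ and $\OPT_\rho\lesssim\sqrt{d/\rho}$ for every $n$. Consequently, for $\rho\le1/8$ and $n\ge5d/\sqrt\rho$,
\[
\sup_{K,\ \norm{\cdot}}\ \frac{\Gamma/\sqrt{2\rho}}{\OPT_\rho}\ \asymp\ \sqrt{\log(2d)}.
\]
\end{theorem}

\begin{remark}[Dataset size]
The first bound of Theorem~\ref{thm:central} requires $n\gtrsim d/\sqrt\rho$ in general. For $K=\{0,e_1,\dots,e_d\}$ and the $\ell_1$ norm, feasibility forces $V_{ll}\ge1$, so $\Gamma/\kappa\gtrsim d$. Yet the constant output $0$ has error $n$.

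Unbiasedness cannot replace a condition on $n$ either. For $K=\{0,1\}^d$ and the $\ell_1$ norm, the symmetry argument of Appendix~\ref{app:sharp} gives $\Gamma\asymp d^{3/2}$. Choose a coordinate $l$ uniformly and output $d\,(f_l(X)+\xi)e_l$ with $\xi\sim\cN(0,1/(2\rho))$. This mechanism is unbiased and $\rho$-zCDP, and its error is $O(d/\sqrt\rho)$ when $n\le1/\sqrt\rho$.
\end{remark}

The same quantity governs the local model. Here $x_1,\dots,x_n$ are drawn independently from an unknown law on $K$. Each user sends one $\varepsilon$-private message, which may depend on the earlier messages. Let $\OPT^{\rm loc}_\varepsilon$ be the minimax expected error for estimating the population mean.

\begin{theorem}[Local privacy]\label{thm:local}
If $0<\varepsilon\le1$ and $n\ge d^2/\varepsilon^2$, then
\[
\frac{\Gamma}{\kappa\,\varepsilon\sqrt n}\ \lesssim\ \OPT^{\rm loc}_\varepsilon\ \lesssim\ \frac{\Gamma}{\varepsilon\sqrt n}.
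\]
A non-interactive protocol attains the upper bound.
\end{theorem}

\section{Application to Synthetic Data}

Given $n$ points in $[0,1]$, we wish to release a probability measure that is close to their empirical measure in the Wasserstein distance $W_1$. \citet{bsv2024} achieve error $O(\log^{3/2}(\varepsilon n)/(\varepsilon n))$ under pure privacy. Since $W_1$ is the $L_1$ distance between distribution functions, second-moment lower bounds do not apply. Theorem~\ref{thm:central} loses only a constant in this norm, so it can identify the power of the logarithm.

\begin{corollary}\label{cor:w1}
If $\rho\le1/8$ and $n\sqrt\rho\ge10$, the optimal worst-case expected $W_1$ error under $\rho$-zCDP has order
\[
\frac{\log(n\sqrt\rho)}{n\sqrt\rho}.
\]
If $0\le\delta\le\varepsilon\le1/8$ and $\varepsilon n\ge4$, every $(\varepsilon,\delta)$-private mechanism has error $\gtrsim\log(\varepsilon n)/(\varepsilon n)$.
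\end{corollary}

\section{Related Works}

\paragraph{Optimal private mechanisms.} The geometric study of linear queries began with \citet{ht2010} and \citet{bdkt2012} for pure privacy. Gaussian noise was analyzed by \citet{ntz2013}, \citet{enu2020}, \citet{nt2024} and \citet{luz2025}. Averaging over datasets to obtain a noise law that is almost invariant under shifts is a device from this literature \citep{bdkt2012,enu2020}. Our new step is the lower bound for such a law in an arbitrary norm.

\paragraph{General norms.} \citet{dntt2018} introduced the program \eqref{eq:Gamma}, in root-mean-square form, to approximate vector balancing constants. They established its convexity and studied its dual. Turning their volumetric bound into a privacy lower bound is a natural route to a polylogarithmic version of Theorem~\ref{thm:central}, but that route inherits their factor $O(\log^{2.5}d)$. The objective $S\mapsto\E\norm{S^{-1/2}g}$ also serves as a design criterion for linear bandits \citep{mxj2026}. Lemma~\ref{lem:cert} combines square-root convexity \citep{challis2013,kumar2025} with the contact-point argument of \citet{john1948} and the sparsification theorem of \citet{bss2012}.

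\paragraph{Comparison with Gaussian vectors.} Stochastic localization \citep{eldan2013} has been used to compare norms of log-concave and Gaussian vectors \citep{el2014,bk2025}. Those arguments rely on log-concavity to control the spectrum of the covariance process, and the error of a private mechanism has no such structure. We control that process only in expectation, and then average independent copies of it. Averaging martingale embeddings in this way was used for central limit theorems by \citet{emz2020}.

\section{Discussion and Conclusion}

We have shown that one convex program determines the optimal error of linear queries under concentrated privacy, in every norm, up to a factor whose worst-case order is exactly $\sqrt{\log d}$. The square-root parameterization is what makes the comparison possible. It converts information about $O(d)$ directions into a lower bound on the whole norm.

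Three limitations remain. Under approximate privacy, our bounds leave an additional gap of $\sqrt{\log(1/\delta)}$. We do not characterize the error on datasets below the stated thresholds, where Gaussian noise can be far from optimal. Finally, our universal constants are large, and we have not tried to optimize them.

\appendix

\section{Noise Comparison Proofs}\label{app:noise}

\subsection{Proof of Lemma~\ref{lem:convex}}
The function $\Phi$ is homogeneous and satisfies the triangle inequality. It vanishes only if $Cg=0$ almost surely, so it is a norm. The law of $Cg$ depends only on $CC^\top$. Increasing this covariance amounts to adding an independent centered Gaussian vector, which cannot decrease any $\E N_l$ by Jensen's inequality. For invertible $C$, the number $\E N_l(Cg)$ is the integral of $N_l$ against the density of $\cN(0,CC^\top)$. It is thus positive and smooth in $CC^\top$, and so is $\Phi$.

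Given $S_0,S_1\succ0$, write $S_0=Q^\top Q$ and $S_1=Q^\top\Lambda Q$ with $\Lambda$ diagonal. Let $S_s=(1-s)S_0+sS_1$ for $s\in[0,1]$. Convexity of $\lambda\mapsto\lambda^{-1/2}$ gives $((1-s)I+s\Lambda)^{-1/2}\preceq(1-s)I+s\Lambda^{-1/2}$. Both matrices are diagonal and positive, so their squares are ordered too. By monotonicity and then convexity of $\Phi$,
\begin{align*}
\Phi(S_s^{-1/2})&=\Phi\big(Q^{-1}((1-s)I+s\Lambda)^{-1/2}\big)\le\Phi\big((1-s)Q^{-1}+sQ^{-1}\Lambda^{-1/2}\big)\\
&\le(1-s)\Phi(S_0^{-1/2})+s\Phi(S_1^{-1/2}).
\end{align*}
Since $D$ spans $\R^d$, the set $\{S\succeq0:a^\top Sa\le1\text{ for all }a\in D\}$ is compact. It contains a small multiple of $I$. The objective tends to infinity as $S$ approaches a singular matrix, so the minimum is attained at some $S_*\succ0$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Put $\tilde\Phi(C)=\Phi(C_*C)$ and $\tilde D=C_*^{-1}D$. Then $S=I$ minimizes $\tilde\Phi(S^{-1/2})$ subject to $u^\top Su\le1$ for $u\in\tilde D$. The contact set $U=\{u\in\tilde D:|u|=1\}$ is compact. It is nonempty, since otherwise we could scale $S$ up. Let $H=\nabla\tilde\Phi(I)$. This matrix is symmetric because $\tilde\Phi$ is a smooth function of $CC^\top$ near $I$. Homogeneity gives $\tr H=\tilde\Phi(I)=\gamma$.

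\emph{Optimality in the precision.} We claim that $W=H/\gamma$ lies in the convex hull of $\{uu^\top:u\in U\}$. If not, some symmetric $E$ satisfies $\tr(EW)>\max_{u\in U}u^\top Eu$. The matrices $W$ and $uu^\top$ all have trace one. After subtracting a multiple of $I$ from $E$, we may therefore assume
\[
\tr(EW)>0>\max_{u\in U}u^\top Eu .
\]
On the compact set $\{u\in\tilde D:u^\top Eu\ge0\}$, the length $|u|$ is bounded away from one. Hence $I+sE$ is feasible for small $s>0$. Its objective value is $\gamma-\frac s2\tr(HE)+o(s)<\gamma$, a contradiction.

\emph{Sparsification.} The theorem of \citet{bss2012} states that a finite sum $W=\sum_iv_iv_i^\top$ in $\R^d$ admits nonnegative weights $s_i$, at most $4d$ of them nonzero, with $W\preceq\sum_is_iv_iv_i^\top\preceq9W$. We thus obtain $u_1,\dots,u_J\in U$ with $J\le4d$ and weights $w_j>0$ such that
\[
W\preceq\sum_jw_ju_ju_j^\top\preceq9W.
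\]
Taking traces gives $\sum_jw_j\ge1$. Set $a_j=C_*u_j$.

\emph{Convexity in the square root.} For every $R\succeq0$,
\[
\tilde\Phi(R)\ge\tilde\Phi(I)+\tr\big(H(R-I)\big)=\gamma\tr(WR)\ge\frac\gamma9\sum_jw_j\,u_j^\top Ru_j\ge\frac\gamma9\min_ju_j^\top Ru_j. \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:root}}
\emph{Construction.} Let $B$ be a standard Brownian motion independent of $Z$, and let $Y_t=tZ+B_t$. Define $z_t=\E[Z\mid Y_t]$ and $A_t=\Cov(Z\mid Y_t)$. These processes are bounded and continuous because $Z$ is bounded. We use the basic identity of stochastic localization \citep{eldan2013,em2022}: in the filtration generated by $Y$, the process $\tilde B_t=Y_t-\int_0^tz_s\,ds$ is a standard Brownian motion, and
\begin{equation}\label{eq:sl}
z_t=\E Z+\int_0^tA_s\,d\tilde B_s.
\end{equation}
Set
\[
R_t=A_t(I+A_t)^{-1},\qquad V_t=\E[R_t^2],\qquad R=\int_0^1\E R_t\,dt.
\]
We have $0\preceq R_t\preceq I$. Since $R_t$ and $A_t$ commute, we also have $R_t^2\preceq A_t^2$. Expanding $\int_0^1\E(R_t-R)^2dt\succeq0$ gives
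\begin{equation}\label{eq:jensen}
\int_0^1V_t\,dt\succeq R^2.
\end{equation}

\emph{Part 1.} Fix a unit vector $u$. Suppose that a probability measure $\mu$ with covariance $A$ and mean $b$ dominates both a measure $\lambda$ of total mass $w$ and the translate of $\lambda$ by $u$. For every vector $v$,
\[
v^\top Av\ge\frac12\int\Big[\big(v^\top(x-b)\big)^2+\big(v^\top(x+u-b)\big)^2\Big]\lambda(dx)\ge\frac w4(v^\top u)^2 .
\]
Since $|u-v|\ge|1-v^\top u|$ and $w\le1$, it follows that
\begin{equation}\label{eq:overlap}
u^\top A(I+A)^{-1}u=\min_v\big\{v^\top Av+|u-v|^2\big\}\ge\min_{s\in\R}\Big\{\frac{ws^2}4+(1-s)^2\Big\}=\frac w{4+w}\ge\frac w5 .
\end{equation}

Now let $\mu$ be the law of $Z$, and let $\lambda$ be the minimum of the laws of $Z$ and $Z-u$. Then $\lambda$ has mass $\omega(Z,u)$, and $\mu$ dominates both $\lambda$ and its translate by $u$. Fix $t\in(0,1]$. Let $\varphi_t$ be the density of $\cN(0,tI)$ and $h$ the density of $Y_t$. The law of $Z$ given $Y_t=y$ is $\mu_y(dx)=\varphi_t(y-tx)\mu(dx)/h(y)$. It dominates both
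\[
\lambda_y(dx)=\frac{\min\{\varphi_t(y-tx),\ \varphi_t(y-tx-tu)\}}{h(y)}\,\lambda(dx)
\]
and the translate of $\lambda_y$ by $u$. By Fubini's theorem, the expected mass of $\lambda_{Y_t}$ is
\[
\omega(Z,u)\int\min\{\varphi_t(y),\varphi_t(y-tu)\}\,dy=\omega(Z,u)\Pr\big[|g_1|\ge\sqrt t/2\big]\ge0.6\,\omega(Z,u).
\]
Applying \eqref{eq:overlap} to $\mu_{Y_t}$ gives $\E\,u^\top R_tu\ge0.12\,\omega(Z,u)\ge\omega(Z,u)/9$. Integrating over $t$ proves Part~1.

\emph{Part 2.} Let $P$ be the orthogonal projection onto $(\ker N)^\perp$, so that $N(Px)=N(x)$. Take $m$ independent copies of the construction, indexed by $k$. Let $\chi_t$ be the indicator of the event
\[
\lambda_{\max}\Big(P\Big[V_t-\frac1m\sum_k\big(R_t^{(k)}\big)^2\Big]P\Big)>\eta^2 .
\]
The matrix Hoeffding inequality \citep[Theorem~1.3]{tropp2012} states that independent centered symmetric $r\times r$ matrices $X_1,\dots,X_m$ with $X_k^2\preceq I$ satisfy $\Pr[\lambda_{\max}(\sum_kX_k)\ge s]\le re^{-s^2/(8m)}$. We apply it on the range of $P$ and obtain, for each $t$,
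\begin{equation}\label{eq:bad}
\E\chi_t\le re^{-m\eta^4/8}\le\eta^2 .
\end{equation}
Let $\beta$ and $\beta'$ be standard Brownian motions, independent of each other and of the $m$ copies. Consider the martingale
\[
M_t=P\Big(\frac1{\sqrt m}\sum_k\big(z_t^{(k)}-\E Z\big)+\eta\beta_t+\int_0^t\chi_s\,d\beta'_s\Big).
\]
By \eqref{eq:sl}, its quadratic variation has the bounded density
\[
Q_t=P\Big[\frac1m\sum_k\big(A_t^{(k)}\big)^2+(\eta^2+\chi_t)I\Big]P\ \succeq\ PV_tP .
\]
When $\chi_t=0$, this inequality follows from $A_t^2\succeq R_t^2$ and the definition of $\chi_t$. When $\chi_t=1$, it follows from $V_t\preceq I$.

The matrix $PV_tP$ is deterministic and continuous in $t$, so a standard comparison argument applies \citep[cf.][]{hajek1985}. Let $\psi$ be smooth and convex, with bounded derivatives of every positive order. Put $F(t,x)=\E\psi(x+G_t)$, where $G_t\sim\cN(0,\int_t^1PV_sP\,ds)$. Then $F$ is convex in $x$ and satisfies $\partial_tF+\frac12\tr(PV_tP\,\nabla^2F)=0$. It\^o's formula gives
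\[
\E\psi(M_1)-\E\psi(G_0)=\frac12\,\E\int_0^1\tr\big((Q_t-PV_tP)\nabla^2F(t,M_t)\big)\,dt\ge0 .
\]
Gaussian smoothings of $N$ are admissible choices of $\psi$, and they converge uniformly to $N$. Together with \eqref{eq:jensen} and monotonicity in the covariance, this yields
\[
\E N(M_1)\ge\E N(G_0)\ge\E N(PRg)=\E N(Rg).
\]

It remains to bound the three terms of $M_1$ from above. By the triangle inequality and conditional Jensen, the first contributes at most $\sqrt m\,\E N(Z-\E Z)$. The second contributes $\eta\,\E N(g)$. Given $\chi$, the third is Gaussian with covariance $\tau I$, where $\tau=\int_0^1\chi_t\,dt$. By \eqref{eq:bad}, it contributes $\E\sqrt\tau\cdot\E N(g)\le\eta\,\E N(g)$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
Let $R$ be the matrix that Lemma~\ref{lem:root} associates with $C_*^{-1}Z$. Since $\omega(C_*^{-1}Z,u_j)=\omega(Z,a_j)\ge1/2$, Part~1 gives $u_j^\top Ru_j\ge1/18$. Lemma~\ref{lem:cert} then gives $\Phi(C_*R)\ge\gamma/162$.

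Apply Part~2 to each seminorm $x\mapsto N_l(C_*x)$ and take the $\ell_p$ norm over $l$. This gives
\[
\frac{\gamma}{162}\le\Phi(C_*R)\le\sqrt m\,\nn{Z-\E Z}+2\eta\,\Phi(C_*)\le2\sqrt m\,\nn Z+2\eta\gamma .
\]
Choose $\eta=1/648$, so that $m\lesssim\log(2r)$. Then $\nn Z\gtrsim\gamma/\sqrt{\log(2r)}$, and \eqref{eq:compare} completes the proof. \qed

\section{Privacy Proofs}\label{app:priv}

Both the central and the local lower bounds use the following reduction.

\begin{lemma}\label{lem:grid}
Let $s>0$. For $\theta\in\{0,1,2,3\}^J$, let $f_\theta=f_0+s\sum_j\theta_ja_j$ and let $y_\theta$ be a random vector. Suppose that $\TV(y_\theta,y_{\theta+e_j})\le1/4$ whenever $\theta_j\le2$. Then $\max_\theta\E\norm{y_\theta-f_\theta}\gtrsim s\Gamma/\kappa$.
\end{lemma}

\begin{proof}
Let $b=\max_\theta\norm{f_\theta}$. Replacing every output of norm greater than $2b$ by $0$ increases neither the errors nor the total variation distances. We may thus assume that the $y_\theta$ are bounded.

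Draw $\theta$ uniformly and set $Z=(y_\theta-f_\theta)/s$. Fix $j$, and let $\theta'=\theta+e_j$ modulo $4$. Then $Z'=(y_{\theta'}-f_{\theta'})/s$ has the same law as $Z$. With probability $3/4$ we have $\theta_j\le2$. For each such $\theta$, we can couple the outputs so that $y_\theta=y_{\theta'}$ with probability at least $3/4$. Hence $Z=Z'+a_j$ with probability at least $9/16$, and so $\omega(Z,a_j)\ge1/2$. Theorem~\ref{thm:noise} now applies.
\end{proof}

Below we write $a_j=x_j^+-x_j^-$ with $x_j^\pm\in K$.

\subsection{Proof of Theorem~\ref{thm:central}}
The upper bounds were given in Section~3.1. For the lower bounds, suppose that the outputs of $\cM$ on neighbors are within total variation $\tau\le1/4$, and that $n\ge3d/\tau$. Put $k=\lfloor1/(4\tau)\rfloor\ge1/(8\tau)$. Then $3kJ\le3d/\tau\le n$.

For $\theta\in\{0,1,2,3\}^J$, form a dataset $X_\theta$ with $J$ blocks of $3k$ records. Block $j$ holds $k\theta_j$ copies of $x_j^+$, followed by copies of $x_j^-$. Any remaining records are fixed. Then $f(X_\theta)=f(X_0)+k\sum_j\theta_ja_j$. The datasets $X_\theta$ and $X_{\theta+e_j}$ differ in $k$ records, so their outputs are within total variation $k\tau\le1/4$. Lemma~\ref{lem:grid} with $s=k$ shows that the error of $\cM$ is $\gtrsim\Gamma/(\kappa\tau)$.

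Under $\rho$-zCDP, the Kullback--Leibler divergence on neighbors is at most $\rho$. Pinsker's inequality lets us take $\tau=\sqrt{\rho/2}$. Under $(\varepsilon,\delta)$-privacy, the total variation distance is at most $1-e^{-\varepsilon}+\delta$, so we can take $\tau=2\varepsilon$. In both cases the hypotheses of the theorem give $\tau\le1/4$ and $n\ge3d/\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{The Gaussian error.} The set $D=\{-1,0,1\}^d$ and the norm are invariant under signed permutations. By Lemma~\ref{lem:convex} with $L=p=1$, averaging an optimal $S$ over this group gives an optimal multiple of $I$. Thus $S=I/d$ is optimal, and $\Gamma=\sqrt d\,\E\norm g_\infty\asymp\sqrt{d\log(2d)}$.

\emph{A better mechanism.} Let $\sigma^2=12d/\rho$, write $f=f(X)$, and start from $y=f+\sigma g$. For $\ell=0,\dots,\ell_*$, where $\ell_*=\lfloor\log_8d\rfloor$, set
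\[
\varepsilon_\ell=(3/2)^\ell/\sigma,\qquad m_\ell=\lceil4d/4^\ell\rceil\le5d/4^\ell .
\]
Round $\ell$ repeats the following step $m_\ell$ times. Select a coordinate $i$ with probability proportional to $\exp(\varepsilon_\ell|y_i-f_i|/2)$, and replace $y_i$ by $f_i$ plus fresh $\cN(0,\varepsilon_\ell^{-2})$ noise.

The selection is an exponential mechanism, so it is $\varepsilon_\ell$-private and hence $\varepsilon_\ell^2/2$-zCDP. The replacement is also $\varepsilon_\ell^2/2$-zCDP. These parameters add under adaptive composition \citep{bs2016}. The total, including the initial release, is at most $\frac d{\sigma^2}\big(\frac12+5\sum_{\ell\ge0}(9/16)^\ell\big)\le\rho$.

\emph{Accuracy.} Define
\[
b_\ell=d/8^\ell,\qquad t_0=4\sigma,\qquad t_{\ell+1}=t_\ell+\frac2{\varepsilon_\ell}\log(2\cdot8^{\ell+1}).
\]
The increments are summable, so $t_\ell\lesssim\sigma$. We show that, with probability $1-O(1/d)$, at most $b_{\ell+1}$ coordinates have error above $t_{\ell+1}$ after each round $\ell$. Before round $0$, at most $b_0=d$ coordinates have error above $t_0$.

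Let $F_\ell$ count the fresh noise values in round $\ell$ whose magnitude exceeds $t_0$. It is binomial with success probability $q_\ell\le\exp(-8(9/4)^\ell)$, and its mean is at most $b_{\ell+1}/4$. Chebyshev's inequality gives
\[
\Pr[F_\ell>b_{\ell+1}/2]\le16\,m_\ell q_\ell/b_{\ell+1}^2\lesssim16^\ell q_\ell/d .
\]
These probabilities sum to $O(1/d)$.

Call a step of round $\ell$ \emph{crowded} if, just before it, more than $b_{\ell+1}/2$ errors exceed $t_{\ell+1}$. Call it a \emph{hit} if the selected error exceeds $t_\ell$. At a crowded step, the errors above $t_{\ell+1}$ have total selection weight at least $d\,e^{\varepsilon_\ell t_\ell/2}$, so a hit has conditional probability at least $1/2$. The number of steps that are hits or are not crowded therefore stochastically dominates a $\mathrm{Binomial}(m_\ell,1/2)$ variable. By Hoeffding's inequality, it is at least $m_\ell/3$ except with probability $e^{-m_\ell/18}$. Since $m_\ell\ge4d^{1/3}$, these probabilities also sum to $O(1/d)$.

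Suppose that none of these exceptional events occurs, and that round $\ell$ starts with at most $b_\ell$ errors above $t_\ell$. Each hit overwrites one of these errors or a fresh value counted by $F_\ell$. So there are at most $b_\ell+F_\ell\le\frac{17}{16}b_\ell<m_\ell/3$ hits, and some step is not crowded. From that step on, at most $F_\ell$ new errors above $t_{\ell+1}$ appear. The round thus ends with at most $b_{\ell+1}$ of them, as claimed.

Since $b_{\ell_*+1}<1$, we conclude that $\norm{y-f}_\infty\lesssim\sigma$ outside an event of probability $O(1/d)$. Moreover, $\E\norm{y-f}_\infty^2$ is at most the sum of the variances of all the noise values drawn, which is $O(d\sigma^2)$. By Cauchy--Schwarz, the exceptional event contributes $O(\sigma)$ to the expected error. Hence $\OPT_\rho\lesssim\sqrt{d/\rho}$. This gives the lower bound on the supremum, and Theorem~\ref{thm:central} gives the upper bound. \qed

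\subsection{Proof of Theorem~\ref{thm:local}}
\emph{Lower bound.} Let $s=1/(12\varepsilon\sqrt n)$, so that $3sJ\le1$. For $\theta\in\{0,1,2,3\}^J$, define the law
\[
\pi_\theta=\sum_{j=1}^J\Big(s\theta_j\,\delta_{x_j^+}+\big(\tfrac1J-s\theta_j\big)\delta_{x_j^-}\Big).
\]
Its mean has the form $f_0+s\sum_j\theta_ja_j$, and $\TV(\pi_\theta,\pi_{\theta+e_j})\le s$. \citet{djw2018} show that, for any sequentially interactive $\varepsilon$-private protocol, the Kullback--Leibler divergence between the transcripts under laws $\pi$ and $\pi'$ is at most $4(e^\varepsilon-1)^2n\TV(\pi,\pi')^2$. Here this is at most $16\varepsilon^2ns^2=1/9$. By Pinsker's inequality, the estimates are within total variation $1/4$, and Lemma~\ref{lem:grid} applies.

\emph{Upper bound.} We use a Gaussian version of the randomizer of \citet{djw2018}. Let $C=S^{-1/2}$ for a minimizer $S$ of \eqref{eq:Gamma}, fix $x_0\in K$, and put $\zeta=\tanh(\varepsilon/2)$. User $i$ computes $v_i=C^{-1}(x_i-x_0)$, which satisfies $|v_i|\le1$. The user then sends a vector $\xi_i$ with density
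\[
\big(1+\zeta\,|v_i|\operatorname{sign}(v_i^\top\xi)\big)\,\varphi_1(\xi).
\]
The ratio of any two such densities is at most $(1+\zeta)/(1-\zeta)=e^\varepsilon$. Also $\E[\xi_i\mid x_i]=\zeta\sqrt{2/\pi}\,v_i$, so the estimate $x_0+\frac{\sqrt{\pi/2}}{\zeta n}\sum_iC\xi_i$ is unbiased. Multiplying $\xi_i$ by an independent uniform sign produces a standard Gaussian vector. Symmetrization therefore gives
\[
\E\Big\lVert\sum_iC(\xi_i-\E\xi_i)\Big\rVert\le2\sqrt n\,\E\norm{Cg}=2\sqrt n\,\Gamma .
\]
Since $\zeta\asymp\varepsilon$, the error is $\lesssim\Gamma/(\varepsilon\sqrt n)$. \qed

\subsection{Proof of Corollary~\ref{cor:w1}}
Encode a grid point $z\in\{0,1/d,\dots,1\}$ by the vector $(\mathbf 1[z\le l/d])_{l=0}^{d-1}$. The domain $K$ then consists of $0$ and the columns of the $d\times d$ lower-triangular matrix of ones, $T_d$. We use the $\ell_1$ norm, so $\kappa\le1$.

\emph{The value of $\Gamma$.} Let $\gamma_2(T)$ be the minimum, over factorizations $T=CQ$ in which the columns of $Q$ have length at most one, of the largest row length of $C$. It is known that $\gamma_2(T_k)\asymp\log(2k)$ \citep[see][]{mnt2020}. Note that $\E\norm{Cg}_1$ is $\sqrt{2/\pi}$ times the sum of the row lengths of $C$. An optimal factorization $T_d=CQ$ makes the covariance $4CC^\top$ feasible in \eqref{eq:Gamma}, so $\Gamma\lesssim d\log(2d)$.

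Conversely, every feasible $C$ gives a factorization $T_d=CQ$ of this kind. At least $\lceil d/2\rceil$ rows of $C$ have length at most twice the average. Keeping that many of these rows, and the columns of $Q$ with the same indices, gives a factorization of $T_{\lceil d/2\rceil}$. The average row length is therefore $\gtrsim\log(2d)$. Hence $\Gamma\asymp d\log(2d)$.

\emph{Lower bounds.} Let the data lie on the grid, and let $\hat F$ be the distribution function of the released measure. Set $y_l=nd\int_{l/d}^{(l+1)/d}\hat F$. The empirical distribution function equals $f_l(X)/n$ on this interval, so $\norm{y-f(X)}_1$ is at most $nd$ times the $W_1$ error. Apply Theorem~\ref{thm:central} with $d=\lfloor n\sqrt\rho/5\rfloor$ or $d=\lfloor\varepsilon n/2\rfloor$. The case $\delta=0$ follows from the case $\delta=\varepsilon$.

\emph{Upper bound.} Take $d=\lfloor n\sqrt\rho/5\rfloor$ and round the data to the grid, at a cost of at most $1/d$ in $W_1$. Apply the best Gaussian mechanism. Then release the grid measure whose vector of cumulative counts is nearest to the output in $\ell_1$, which at most doubles the error. The expected $W_1$ error is at most
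\[
\frac1d+\frac{2\Gamma}{nd\sqrt{2\rho}}\ \lesssim\ \frac{\log(n\sqrt\rho)}{n\sqrt\rho}. \qquad\qed
\]

\end{document}
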